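# Stochastic Extragradient with Random Reshuffling: Minimum-Variance Selection for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone finite-sum variational inequality problem (VIP) often has many solutions, and existing analyses of Stochastic Extragradient with Random Reshuffling (SEG-RR) do not say which one the method finds. For monotone Lipschitz components, we prove that SEG-RR converges from every starting point to the set of solutions at which the variance of the components is smallest. We only require this set to be nonempty and bounded up to a linear subspace. This is automatic for affine problems and for bounded solution sets, and it cannot be dropped.

We also determine which step sizes have this property. For nonincreasing update steps $\gamma_k$ and extrapolation steps $\rho\gamma_k$, almost sure selection holds on all such problems if and only if $\rho>1/2$, $\sum_k\gamma_k^2=\infty$ and $\gamma_k^2\log k\to0$. For affine problems we obtain a tight $\mathcal O(1/k)$ rate. Shuffle Once SEG and Incremental Extragradient select other solutions. We characterize them and find the exact worst-case increase in variance caused by a fixed order.

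## 1 Introduction

Learning tasks with two competing players, such as the training of Generative Adversarial Networks (GANs), lead to problems of the form $\min_x\max_y\frac1n\sum_if_i(x,y)$. If the $f_i$ are smooth and convex-concave, the saddle points are the zeros of the average of the monotone operators $F_i=(\nabla_xf_i,-\nabla_yf_i)$. We study the general unconstrained finite-sum VIP: find $z^*\in\mathbb R^d$ with

$$F(z^*)=\frac1n\sum_{i=1}^nF_i(z^*)=0.\tag{1}$$

Its solution set is denoted by $\mathcal Z_*$.

Same-sample Stochastic Extragradient applies the step of Korpelevich (1976) to one component at a time:

$$z\ \leftarrow\ z-\gamma_kF_i\big(z-\rho\gamma_kF_i(z)\big).\tag{2}$$

Without replacement, epoch $k$ starts at $z^k$, applies (2) once to every component in an order $\pi^k$, and ends at $z^{k+1}$. SEG-RR draws the orders independently and uniformly. Shuffle Once SEG (SEG-SO) draws one order and keeps it, while Incremental Extragradient (IEG) uses a prescribed order. We write S-SEG for the variant that samples $i$ with replacement.

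Emmanouilidis, Vidal and Loizou (2024) began the analysis of the three without-replacement variants, using the ratios $\rho=2$ and $\rho=4$ for strongly monotone and affine problems. Their bounds depend on the value at a solution of

$$\sigma^2(z)=\frac1n\sum_{i=1}^n\|F_i(z)\|^2,$$

which on $\mathcal Z_*$ is the variance of the components. Their proof for affine operators minimizes over $\mathcal Z_*$ twice, once for the distance to the iterate and once for the variance. In general, these minima are attained at different solutions. Full-batch extragradient converges on an affine problem to the solution nearest to $z^0$, because it only moves orthogonally to $\mathcal Z_*$.

The difference can be large. Take a one-dimensional version of the Wasserstein GAN in that paper, and let the generator learn a scale $s$ as well as a shift $\theta$:

$$\min_{\theta,s}\max_w\ \frac1n\sum_{i=1}^nw\,(x_i-\theta-s\xi_i).\tag{3}$$

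Here the $x_i$ are data and the $\xi_i$ are fixed latent samples. Every generator that matches the sample mean is a solution. The nearest one essentially keeps its initial scale, whereas the one of least variance is almost a point mass (Section 3). This leads to our question:

> *When a monotone VIP has many solutions, which one does SEG-RR select?*

Existing convergence results do not answer it. Hsieh et al. (2020) prove almost sure convergence of independent-sample SEG to an unspecified solution, with step sizes on two different scales. Yoon and Loizou (2026) prove almost sure convergence of S-SEG under quasi-strict monotonicity, which excludes bilinear games, and give divergent examples without it. Chae, Yun and Kim (2024) show that SEG-RR can diverge when $F$ is monotone but its components are not. They also bound the best residual of a modified method with flip-flop shuffling and anchoring. The bias analysis of Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026) concerns quasi-strongly monotone problems, which have a unique solution. For the cyclic proximal method, the classical theorem of Passty (1979) gives convergence of averaged iterates under square-summable steps.

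The idea that shuffling penalizes gradient variance comes from work on SGD by Smith et al. (2021) and Beneventano (2023). Rosca and Deisenroth (2023) derive related corrections for two-player games. These works expand the dynamics in the step size over a short horizon. We determine the limit of the actual iterates, globally and without differentiability of the operators.

### 1.1 Preliminaries

**Standing assumptions.** We assume $n\ge2$ and $\mathcal Z_*\ne\emptyset$. Each $F_i:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and monotone, meaning $\langle F_i(z)-F_i(z'),z-z'\rangle\ge0$. The ratio $\rho\ge0$ and the starting point $z^0$ are fixed. The steps $\gamma_k$ are deterministic, positive and nonincreasing. We put

$$\alpha=2\rho-1.$$

Equip $H=(\mathbb R^d)^n$ with $\langle a,b\rangle_n=\frac1n\sum_i\langle a_i,b_i\rangle$, and let $\Phi(z)=(F_1(z),\dots,F_n(z))$. Then $\sigma^2(z)=\|\Phi(z)\|_n^2$. Write $j\prec i$ if the order $\pi$ visits $j$ before $i$, and define

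$$(S_\pi a)_i=\sum_{j\prec i}a_j-\sum_{j\succ i}a_j,\qquad A_\pi=\alpha I+S_\pi.$$

The operator $S_\pi$ is skew-symmetric, has norm at most $n$, and has mean zero when $\pi$ is uniform.

**Definition 1.1 (Selected solutions).** Let $\mathcal Z_{\min}$ be the set of minimizers of $\sigma^2$ over $\mathcal Z_*$, and let $\sigma_{\min}^2$ be the minimum value. For a linear operator $A$ on $H$, let

$$\mathcal Z(A)=\big\{u\in\mathcal Z_*:\ \langle\Phi(u')-\Phi(u),A\Phi(u)\rangle_n\ge0\ \text{ for all }u'\in\mathcal Z_*\big\}.\tag{4}$$

We write $\mathcal Z_\pi=\mathcal Z(A_\pi)$.

**Definition 1.2 (Admissible set).** A set is *admissible* if it is the sum of a nonempty compact set and a linear subspace.

For $\alpha>0$, Lemma A.4 shows that $\mathcal Z_{\min}=\mathcal Z(\alpha I)$. It also shows that $\mathcal Z_{\min}$ and every $\mathcal Z_\pi$ are admissible whenever $\mathcal Z_*$ is bounded or the components are affine.

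**On minimization.** If each $F_i$ is the gradient of a convex function, cocoercivity makes $\Phi$ constant on $\mathcal Z_*$. Then $\mathcal Z_{\min}=\mathcal Z_\pi=\mathcal Z_*$, so the selection studied here does not appear in convex minimization.

### 1.2 Main Contributions

Table 1 compares the four sampling schemes.

1. **Affine VIPs.** SEG-RR converges to the projection of $z^0$ onto $\mathcal Z_{\min}$ at the rate $\mathcal O(1/k)$ in mean square. We prove a matching lower bound.

2. **Monotone VIPs: selection under sharp conditions.** The last iterate of SEG-RR converges to $\mathcal Z_{\min}$ whenever this set is admissible. No error bound, bounded variance or boundedness of the iterates is assumed. Our step-size conditions are necessary and sufficient, both for mean-square and for almost sure convergence. Without admissibility, the iterates can be unbounded.

3. **Other without-replacement samplings.** SEG-SO and IEG converge to $\mathcal Z_\pi$. We find the exact worst-case variance of this limit, and show that the difference between SEG-SO and SEG-RR persists for arbitrarily large $n$.

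| Algorithm | Selected set | Variance ratio on the games (7) | Upper bound on the ratio |
|---|---|---|---|
| S-SEG | – | $1+1/\alpha$ | – |
| IEG | $\mathcal Z_\pi$ | up to $1+\chi_n^2/\alpha^2$ | $1+\chi_n^2/\alpha^2$ |
| SEG-SO | $\mathcal Z_\pi$, with $\pi$ random | $1+1/(3\alpha^2)$ | $1+2m/(3\alpha^2)$ |
| **SEG-RR** | $\mathcal Z_{\min}$ | $1$ | $1$ |

*Table 1: The limit of $\mathbb E\sigma^2(z^k)/\sigma_{\min}^2$ under the step-size conditions (6). Here $\chi_n=\cot(180^\circ/n)$ and $m=\dim\mathcal Z_*$.*

## 2 Convergence Analysis

We first describe the argument and then state the results. Complete proofs are in the Supplementary Material.

### 2.1 Overview of Proof Techniques

Let $u\in\mathcal Z_{\min}$, $g=\Phi(u)$ and $p=\Phi(z^k)$. An exact identity for the midpoint of an epoch, combined with monotonicity, gives

$$\|z^{k+1}-u\|^2\le\|z^k-u\|^2-n\gamma_k^2\Big[\underbrace{\alpha\|p-g\|_n^2}_{T_1}+\underbrace{\langle p-g,S_{\pi^k}g\rangle_n}_{T_2}+\underbrace{\alpha\langle p-g,g\rangle_n}_{T_3}\Big]+\mathcal O\big(\gamma_k^3(1+\|p\|_n^2)\big).\tag{5}$$

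The term $T_1$ vanishes exactly on $\mathcal Z_{\min}$ and drives the selection. The term $T_2$ has mean zero under reshuffling, and its variance is controlled by $T_1$. With a fixed order it does not average out, and it changes the limit.

The main difficulty is $T_3$, which is guaranteed to be nonnegative only when $z^k$ already solves (1). We cannot wait for the iterates to reach $\mathcal Z_*$ first, since rotations are damped on the same time scale $\sum_k\gamma_k^2$ as the selection. Instead, we construct a solution $v$ of a perturbed problem in which each component is evaluated at its own shifted point. Adding a multiple of $\gamma_k\|z^k-v\|^2$ to the potential cancels $T_3$ up to an arbitrarily small multiple of $1+T_1$, on all of $\mathbb R^d$.

Several ingredients have precedents. Mishchenko, Khaled and Richtárik (2020) compare shuffled iterates with shifted copies of a solution. Our perturbed problem is a Tikhonov-type regularization of the dual problem of Attouch and Théra (1996). Selection by slowly vanishing explicit regularization is classical; see Cominetti, Peypouquet and Sorin (2008). A skew operator closely related to $S_\pi$ appears in the study of projection cycles by Alwadani et al. (2021). The ratio $1/2$ also arises in the second-order expansion of an epoch by Chae, Yun and Kim (2024).

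### 2.2 Affine VIP Operators

Let $F_i(z)=Q_iz+q_i$, with the $Q_i$ not all zero. Let $\lambda$ be the smallest positive eigenvalue of $\frac1n\sum_iQ_i^\top Q_i$.

**Theorem 2.1.** *Let $\rho>1/2$ and $\nu=\alpha n\lambda/4$, and let $z^\star$ be the projection of $z^0$ onto $\mathcal Z_{\min}$. There are $\bar\gamma,C>0$, depending only on $\rho$ and $Q_1,\dots,Q_n$, for which SEG-RR has the following properties.*

1. *For a constant step $\gamma\le\bar\gamma$,*
$$\mathbb E\|z^k-z^\star\|^2\le4(1-\nu\gamma^2)^k\|z^0-z^\star\|^2+C\gamma^2\sigma_{\min}^2.$$
2. *For $\gamma_k^2=\frac{2}{\nu(k+k_0)}$, with $k_0$ large enough that $\gamma_0\le\bar\gamma$,*
$$\mathbb E\|z^k-z^\star\|^2\le\frac{4k_0^2}{(k+k_0)^2}\|z^0-z^\star\|^2+\frac{C\sigma_{\min}^2}{k+k_0}.$$

*Conversely, there are a bilinear game with $n=3$, $d=2$ and constants $c,\gamma'>0$ with the following property. For every sequence of steps in $(0,\gamma']$ and every $k$, one of the starting points $z^0=(\pm1,0)$ gives $\mathbb E\|z^k-z^\star\|^2\ge c/(k+1)$.*

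The limit depends on $z^0$ only through its component in $\bigcap_i\ker Q_i$. When this intersection is trivial, SEG-RR forgets its initialization, however large $\mathcal Z_*$ is. The rate is tight in $k$; we have not optimized the dependence of $C$ and $\bar\gamma$ on $n$.

### 2.3 Monotone Operators

For general monotone components, the relevant conditions are

$$\rho>\tfrac12,\qquad\gamma_k\to0,\qquad\sum_k\gamma_k^2=\infty.\tag{6}$$

**Theorem 2.2.** *Suppose that $\mathcal Z_{\min}$ is admissible. For every $z^0$, SEG-RR has the following properties.*

1. *Under (6), $\mathbb E\operatorname{dist}^2(z^k,\mathcal Z_{\min})\to0$.*
2. *If also $\gamma_k^2\log k\to0$, then $\operatorname{dist}(z^k,\mathcal Z_{\min})\to0$ almost surely.*
3. *For $\rho>1/2$ and constant steps $\gamma$, we have $\lim_{\gamma\to0}\limsup_k\mathbb E\operatorname{dist}^2(z^k,\mathcal Z_{\min})=0$.*

*If $\mathcal Z_{\min}$ is a point or an affine subspace, the convergence in parts 1 and 2 is to the projection of $z^0$ onto it.*

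Parts 1 and 2 apply to $\gamma_k=\gamma_0(k+1)^{-a}$ for any $\gamma_0>0$ and $0<a\le1/2$. They cover the classical choice $\rho=1$ as well as $\rho=2$ and $\rho=4$. In contrast with the almost sure guarantees for sampling with replacement cited above, we need neither two step-size scales nor quasi-strict monotonicity, and we identify the limit. We do assume monotone components, and the example of Chae, Yun and Kim (2024) shows that monotonicity of $F$ alone is insufficient.

The remaining hypotheses are also needed.

**Theorem 2.3.** *Fix $\rho$ and the steps $\gamma_k$.*

1. *If (6) fails, there are a bilinear game with $\mathcal Z_{\min}=\{0\}$ and a starting point for which $\inf_k\|z^k\|>0$ under every sequence of orders.*
2. *If (6) holds but $\gamma_k^2\log k\not\to0$, there is a bilinear game with $\mathcal Z_{\min}=\{0\}$ on which SEG-RR converges to $0$ with probability zero.*
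3. *If (6) holds, there is a problem with two smooth convex-concave components in $\mathbb R^3$ for which $\mathcal Z_{\min}$ is a half-line containing $0$. Starting from $z^0=0$, every sequence of orders gives unbounded iterates with $\limsup_k\operatorname{dist}(z^k,\mathcal Z_*)\ge1$.*

Parts 1 and 2 complete the characterization stated in the abstract. In particular, the usual Robbins–Monro condition $\sum_k\gamma_k^2<\infty$ is incompatible with selection. The selection behaves like stochastic approximation with step size $\gamma_k^2$, and our logarithmic condition corresponds to the familiar one for sub-Gaussian noise (Benaïm, 1999).

### 2.4 Other Variants of Without-replacement Sampling

For $\alpha>0$, the function $\sigma^2$ is constant on $\mathcal Z_\pi$ by Lemma A.4. Call its value $\sigma_\pi^2$.

**Theorem 2.4.** *Let $\rho>1/2$.*

1. *Suppose that every epoch uses the order $\pi$, that $\mathcal Z_\pi$ is admissible, and that (6) holds. Then $\operatorname{dist}(z^k,\mathcal Z_\pi)\to0$.*
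2. *If $\mathcal Z_{\min}$ and $\mathcal Z_\pi$ are nonempty, then*
$$\sigma_\pi^2\le\Big(1+\frac{\chi_n^2}{\alpha^2}\Big)\sigma_{\min}^2,\qquad\chi_n=\cot\frac{180^\circ}{n}.$$
*For every $n\ge3$, equality holds for a bilinear game with $d=2$ and $\sigma_{\min}>0$.*
3. *If $\mathcal Z_{\min}$ and all the $\mathcal Z_\pi$ are nonempty, and $\pi$ is uniform, then*
$$\mathbb E\sigma_\pi^2\le\Big(1+\frac{2\dim\mathcal Z_*}{3\alpha^2}\Big)\sigma_{\min}^2.$$

A bad fixed order can therefore multiply the variance by a factor of order $n^2$. One initial shuffle removes the dependence on $n$ in expectation, and reshuffling every epoch removes the excess entirely.

## 3 Examples

The following examples are solved analytically. The calculations are in Appendices A.4 and D.

**Bilinear games.** Take $\omega,\beta\in\mathbb R^n$ with $\omega\ne0$ and $\sum_j\omega_j=\sum_j\beta_j=\omega^\top\beta=0$. Consider

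$$f_j(x,y)=\beta_jx-\omega_jxy,\qquad x,y\in\mathbb R.\tag{7}$$

Every point solves the averaged game, so these games isolate the selection effect. Full-batch extragradient does not move. Under (6), SEG-RR converges in mean square to the origin, while a fixed order converges to

$$z_\pi=\Big(0,\ \frac{\omega^\top S_\pi\beta}{\alpha\|\omega\|^2}\Big).$$

Reversing the order reflects this limit through the origin. For $\beta\ne0$, the limiting expected variance is exactly $(1+\frac1{3\alpha^2})\sigma_{\min}^2$ for SEG-SO and $(1+\frac1\alpha)\sigma_{\min}^2$ for S-SEG. Neither ratio depends on $n$.

**Wasserstein GANs.** In (3), suppose that the $\xi_i$ are not all equal. Then $\mathcal Z_{\min}=\{(\hat\theta,\hat s,0)\}$, where $\hat\theta+\hat s\xi$ is the least-squares line through the pairs $(\xi_i,x_i)$. SEG-RR thus fits a regression, although the game only asks it to match a mean. For independent Gaussian data and latent samples, $\hat s$ is of order $n^{-1/2}$. The generator nearly collapses to a point, even if it is initialized at the true distribution.

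## 4 Conclusion

Under the exact step-size conditions identified here, random reshuffling makes SEG select the solutions of least variance. A fixed order replaces this minimization by the order-dependent problem (4). The three without-replacement variants can therefore have different limits on the same problem.

For nonlinear problems in which $\mathcal Z_{\min}$ is not a point or an affine subspace, we prove convergence to the set and leave convergence to a single point open. Rates under nonlinear error bounds and extensions to constrained VIPs also remain open.

---

# Supplementary Material

Appendix A contains the preparatory results. Appendix B proves Theorems 2.1–2.3, Appendix C proves Theorem 2.4, and Appendix D completes the examples.

## A Preparatory Lemmas

### A.1 Notation and Standard Facts

Let $H_0=\{h\in H:\sum_ih_i=0\}$ and $\mathcal G=\Phi(\mathcal Z_*)$. Note that $\mathcal Z_*=\Phi^{-1}(H_0)$. We write $\mathbb E_k$ for expectation conditional on $\pi^0,\dots,\pi^{k-1}$. Each $z^k$ takes finitely many values, so all expectations at a fixed epoch are finite.

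We use three standard facts.

- **Minty's lemma.** If $T:\mathbb R^d\to\mathbb R^d$ is continuous and $\langle T(y)-p,y-x\rangle\ge0$ for all $y$, then $T(x)=p$.
- **Hoeffding's lemma.** If $\mathbb EX=0$ and $|X|\le B$, then $\mathbb Ee^{\theta X}\le e^{\theta^2B^2/2}$.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever exceeds $t>0$ with probability at most $1/t$.

### A.2 Lemmas for One Epoch

Consider an epoch from $z$ to $z^+$ with step $\gamma$ and order $\pi$. Let $y_i$ be the iterate just before component $i$ is processed, and set

$$b_i=F_i(y_i),\qquad\bar y_i=y_i-\rho\gamma b_i,\qquad a_i=F_i(\bar y_i),\qquad D=A_\pi a+2\rho(b-a).$$

**Lemma A.1.** *For every $i$,*

$$\tfrac12(z+z^+)=\bar y_i+\tfrac\gamma2D_i.\tag{8}$$

*If $v\in\mathbb R^d$, $w\in H$ and $h\in H_0$ satisfy $h_i=F_i(v-w_i)$ for all $i$, then*

$$\|z^+-v\|^2\le\|z-v\|^2-n\gamma\langle a-h,\gamma D-2w\rangle_n.\tag{9}$$

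*Proof.* We have $y_i=z-\gamma\sum_{j\prec i}a_j$ and $z^+=z-\gamma\sum_ja_j$. Hence

$$\tfrac12(z+z^+)-\bar y_i=\tfrac\gamma2\big((S_\pi a)_i-a_i+2\rho b_i\big)=\tfrac\gamma2D_i.$$

Since $\sum_ih_i=0$, it follows that

$$\|z^+-v\|^2-\|z-v\|^2=2\big\langle z^+-z,\tfrac12(z+z^+)-v\big\rangle=-2\gamma\sum_i\big\langle a_i-h_i,\bar y_i-v+\tfrac\gamma2D_i\big\rangle.$$

Monotonicity gives $\langle a_i-h_i,\bar y_i-v\rangle\ge-\langle a_i-h_i,w_i\rangle$, which proves (9). ∎

**Lemma A.2.** *There is $C_0=C_0(n,\rho,L)$ such that, if $\gamma L(n+\rho)\le1/2$,*

$$\|a-\Phi(z)\|_n+\|D-A_\pi\Phi(z)\|_n+\|z^+-z\|\le C_0\gamma\|\Phi(z)\|_n.\tag{10}$$

*If $\alpha>0$ and $\Phi(u)=0$, then for $\gamma$ below a threshold depending only on $n,\rho,L$,*

$$\|z^+-u\|^2\le\|z-u\|^2-\tfrac12n\alpha\gamma^2\sigma^2(z).\tag{11}$$

*Proof.* Let $M=\max_i\max\{\|a_i\|,\|b_i\|\}$. The points $y_i$, $\bar y_i$ and $z^+$ are within $\gamma(n+\rho)M$ of $z$. Thus $a_i$ and $b_i$ are within $\gamma L(n+\rho)M\le M/2$ of $F_i(z)$. This gives $M\le2\sqrt n\|\Phi(z)\|_n$, and (10) follows.

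For (11), apply (9) with $v=u$ and $h=w=0$. By (10) and skew-symmetry of $S_\pi$, we have $\langle a,D\rangle_n\ge(\alpha-C\gamma)\|\Phi(z)\|_n^2$ for some $C=C(n,\rho,L)$. ∎

### A.3 Lemmas for the Selected Solutions

The next lemma is due to Passty; see Theorem 3.3 and Remark 3.9 of Bauschke et al. (2012) for the argument and its history. We include the short proof.

**Lemma A.3.** *The sets $\mathcal Z_*$ and $\mathcal G$ are convex, and $\Phi$ is affine on $\mathcal Z_*$.*

*Proof.* Let $u,u'\in\mathcal Z_*$. The numbers $\langle F_i(u)-F_i(u'),u-u'\rangle$ are nonnegative and sum to zero, so they all vanish. For $t\in[0,1]$, put $u_t=(1-t)u+tu'$ and $p_t=(1-t)F_i(u)+tF_i(u')$. Then, for every $y$,

$$\langle F_i(y)-p_t,y-u_t\rangle=(1-t)\langle F_i(y)-F_i(u),y-u\rangle+t\langle F_i(y)-F_i(u'),y-u'\rangle\ge0.$$

Minty's lemma gives $F_i(u_t)=p_t$. Summing over $i$ gives $u_t\in\mathcal Z_*$. ∎

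In the rest of this subsection, $\alpha>0$ and $A$ is either $\alpha I$ or some $A_\pi$. In both cases $\langle h,Ah\rangle_n=\alpha\|h\|_n^2$.

**Lemma A.4.**

1. *Let $u\in\mathcal Z(A)$ and $g=\Phi(u)$. The only $h\in\mathcal G$ with $\langle h-g,Ah\rangle_n\le0$ is $g$, and $\mathcal Z(A)=\Phi^{-1}(g)$.*
2. *We have $\mathcal Z(\alpha I)=\mathcal Z_{\min}$. If $\mathcal Z_*$ is bounded or all components are affine, then $\mathcal Z(A)$ is admissible.*
3. *Suppose $\mathcal Z(A)=K+N$, with $K$ nonempty and compact and $N$ a subspace. Let $\Pi$ be the projection onto $N^\perp$. Then $(I-\Pi)z^k$ is constant in $k$, and the $\Pi z^k$ are the iterates of the same method for the components $\Pi F_i$ on $N^\perp$. For this reduced problem, the set (4) is the compact set $\Pi K$.*

*Proof.* (1) Subtracting $\langle h-g,Ag\rangle_n\ge0$ from the hypothesis gives $\alpha\|h-g\|_n^2\le0$. By (4), this applies to $h=\Phi(u')$ for every $u'\in\mathcal Z(A)$. Conversely, a point with $\Phi(z)=g$ lies in $\mathcal Z_*$ and satisfies (4).

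(2) For $A=\alpha I$, condition (4) is the optimality condition for minimizing the norm over the convex set $\mathcal G$. In the two stated cases, $\mathcal G$ is compact or an affine subspace, so it is closed. A strongly monotone Lipschitz variational inequality over a nonempty closed convex set has a solution $g$. The set $\mathcal Z(A)=\Phi^{-1}(g)$ is then nonempty, and is compact or an affine subspace, respectively.

(3) Let $u\in\mathcal Z(A)$ and $v\in N$. For every $z$ and every real $t$, monotonicity gives $\langle F_i(z)-g_i,z-u-tv\rangle\ge0$. Hence $F_i(z)-g_i\perp v$. Consequently,

$$\langle F_i(y)-F_i(z),y-(z+v)\rangle=\langle F_i(y)-F_i(z),y-z\rangle\ge0\quad\text{for all }y,$$

and Minty's lemma gives $F_i(z+v)=F_i(z)$. Therefore

$$F_i(z)=\Pi F_i(\Pi z)+(I-\Pi)g_i.$$

The last terms sum to zero over $i$, which proves both statements about the iterates. They do not contribute to the inner product in (4), because $A$ only forms scalar combinations of entries. This identifies the reduced selected set. ∎

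By part 3, we may assume that $Z=\mathcal Z(A)$ is nonempty and compact. We do so in the next two lemmas, and let $g$ be the value of $\Phi$ on $Z$.

**Lemma A.5.** *For every $r>0$, we have $\eta(r):=\inf\{\|\Phi(z)-g\|_n:\operatorname{dist}(z,Z)\ge r\}>0$.*

*Proof.* Suppose that $\operatorname{dist}(z_j,Z)\ge r$ and $\Phi(z_j)\to g$. Let $u_j$ be a point of $Z$ nearest to $z_j$. Put $t_j=r/\|z_j-u_j\|$ and $x_j=(1-t_j)u_j+t_jz_j$. Then $\operatorname{dist}(x_j,Z)=r$, so a subsequence converges to some $x\notin Z$. For every $y$, monotonicity at $u_j$ and at $z_j$ gives

$$\langle F_i(y)-g_i,y-x_j\rangle\ge t_j\langle F_i(z_j)-g_i,y-z_j\rangle\ge-\|F_i(z_j)-g_i\|\,(\|y-u_j\|+r).$$

The right side tends to zero. Minty's lemma gives $\Phi(x)=g$, so $x\in Z$, a contradiction. ∎

**Lemma A.6 (Perturbed solutions).** *For every $\delta>0$ there are $\tau>0$, $v\in\mathbb R^d$ and $h\in H_0$ such that*

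$$h_i=F_i\big(v-\tau(Ah)_i\big)\quad\text{for all }i,\qquad\|h-g\|_n\le\delta.$$

*Proof.* For $\tau L\|A\|<1$ and fixed $v$, the map $h\mapsto(F_i(v-\tau(Ah)_i))_i$ is a contraction of $H$. Its fixed point depends continuously on $v$. Let $G_\tau(v)$ be the average of the entries of that fixed point.

Fix $u\in Z$ and a closed ball $B$, with center $u$ and radius $R$, that contains $Z$ in its interior. By Brouwer's theorem, $v\mapsto\operatorname{proj}_B(v-G_\tau(v))$ has a fixed point $v_\tau$. Thus $G_\tau(v_\tau)=-s_\tau(v_\tau-u)$ for some $s_\tau\ge0$, with $s_\tau=0$ if $v_\tau$ is interior. Let $h_\tau$ be the fixed point in $H$ associated with $v_\tau$.

Average the monotonicity inequalities between $u$ and the points $v_\tau-\tau(Ah_\tau)_i$. This gives

$$s_\tau R^2+\tau\langle h_\tau-g,Ah_\tau\rangle_n\le0.\tag{12}$$

In particular $\langle h_\tau-g,Ah_\tau\rangle_n\le0$, so $\|h_\tau-g\|_n\le\|Ag\|_n/\alpha$. Returning to (12), we obtain $s_\tau\to0$ as $\tau\to0$.

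Every limit point $(\bar v,\bar h)$ of the bounded family $(v_\tau,h_\tau)$ as $\tau\to0$ therefore satisfies $\bar h=\Phi(\bar v)\in H_0$ and $\langle\bar h-g,A\bar h\rangle_n\le0$. Lemma A.4 gives $\bar h=g$ and $\bar v\in Z$. Hence $h_\tau\to g$, and $v_\tau$ is interior to $B$ for small $\tau$. For those $\tau$ we have $s_\tau=0$, that is, $h_\tau\in H_0$. ∎

### A.4 Formulas for the Planar Games

For the games (7), write $z=x+\mathrm iy$ and $\ell_\pi=\omega^\top S_\pi\beta$. Then

$$F_j(z)=\mathrm i\omega_jz+\beta_j,\qquad n\sigma^2(z)=\|\omega\|^2|z|^2+\|\beta\|^2.$$

So $\mathcal Z_*=\mathbb C$ and $\mathcal Z_{\min}=\{0\}$. One step (2) is

$$z\mapsto(1-\mathrm i\gamma\omega_j-\rho\gamma^2\omega_j^2)z-\gamma(1-\mathrm i\rho\gamma\omega_j)\beta_j.\tag{13}$$

Skew-symmetry gives $\sum_j\omega_j(A_\pi\Phi(z))_j=\mathrm i\alpha\|\omega\|^2z+\ell_\pi$. Condition (4) says that this sum vanishes. For $\alpha>0$ we get $\mathcal Z_\pi=\{z_\pi\}$ with $z_\pi=\mathrm i\ell_\pi/(\alpha\|\omega\|^2)$. If $\beta\ne0$, then

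$$\frac{\sigma_\pi^2}{\sigma_{\min}^2}=1+\frac{\ell_\pi^2}{\alpha^2\|\omega\|^2\|\beta\|^2}.\tag{14}$$

Since $F\equiv0$, identity (8) gives $z^+-z=\frac{\mathrm i\gamma^2}2\sum_j\omega_jD_j$. By (10),

$$z^+=z+\frac{\gamma^2}2\big(\mathrm i\ell_\pi-\alpha\|\omega\|^2z\big)+\mathcal O\big(\gamma^3(1+|z|)\big).\tag{15}$$

We call the choice $\omega=(1,-1,0)$, $\beta=(1,1,-2)$ the *three-component game*. In this game the order $(1,2,3)$ has $\ell_\pi=-2$.

## B Proofs for SEG-RR

### B.1 Proofs for Affine Case

*Proof of Theorem 2.1.* We have $\mathcal Z_{\min}=z^\star+N$ with $N=\bigcap_i\ker Q_i$. The reduction in Lemma A.4 preserves $\lambda$ and $\|z^k-z^\star\|$, and does not increase $\sigma_{\min}$. We may therefore assume $N=\{0\}$. Translate so that $z^\star=0$ and $F_i(z)=Q_iz+g_i$.

Put $\sigma=\|g\|_n$ and $Q=\frac1n\sum_iQ_i$. Constants below depend only on $\rho$ and the $Q_i$, and $\bar\gamma$ is taken sufficiently small, with $\nu\bar\gamma^2\le1/2$.

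**The linear part.** An epoch is an affine map. Its linear part $P_\pi$ is the epoch map for the components $Q_iz$. Applying (10) and (11) to these components gives

$$\|P_\pi-I\|\le C\gamma,\qquad\|P_\pi\|^2\le1-2\nu\gamma^2.\tag{16}$$

**An approximate fixed point.** Let $v\in\ker Q^\top$. Then $\sum_i\langle Q_iv,v\rangle=0$. Each $Q_i+Q_i^\top$ is positive semidefinite, so $Q_i^\top v=-Q_iv$ for all $i$. In particular $Qv=0$, and $\mathbb Rv\subset\mathcal Z_*$. Minimality of the variance at $0$ gives $\sum_i\langle Q_iv,g_i\rangle=0$, so $v\perp\sum_iQ_ig_i$. Hence there is $\mu$ with

$$Q\mu=\frac\alpha{2n}\sum_iQ_ig_i,\qquad\|\mu\|\le C\sigma.$$

Let $r_\pi$ be the displacement of an epoch started at $\gamma\mu$. By (8), $\bar y_i=\gamma\mu+\frac12r_\pi-\frac\gamma2D_i$. By (10), $D=\alpha g+S_\pi g+\mathcal O(\gamma\sigma)$. Substituting these into $r_\pi=-\gamma\sum_iQ_i\bar y_i$ yields

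$$\Big(I+\frac{n\gamma}2Q\Big)r_\pi=\frac{\gamma^2}2\sum_iQ_i(S_\pi g)_i+\mathcal O(\gamma^3\sigma).$$

The matrix on the left has an inverse of norm at most one, and $\mathbb ES_\pi=0$. Therefore

$$\|r_\pi\|\le C\gamma^2\sigma,\qquad\|\mathbb Er_\pi\|\le C\gamma^3\sigma.\tag{17}$$

**The recursion.** Set $e_k=z^k-\gamma_k\mu$. Then $e_{k+1}=P_{\pi^k}e_k+r_k'$, where $r_k'=r_{\pi^k}+(\gamma_k-\gamma_{k+1})\mu$. Both schedules satisfy $0\le\gamma_k-\gamma_{k+1}\le\nu\gamma_k^3/4$, so $r_k'$ also obeys (17). Write $P_{\pi^k}=I+(P_{\pi^k}-I)$ in the cross term. Then (16), (17) and Young's inequality give

$$\begin{aligned}\mathbb E_k\|e_{k+1}\|^2&\le(1-2\nu\gamma_k^2)\|e_k\|^2+C\gamma_k^3\sigma\|e_k\|+C\gamma_k^4\sigma^2\\&\le(1-\nu\gamma_k^2)\|e_k\|^2+C'\gamma_k^4\sigma^2.\end{aligned}$$

For constant steps, this implies $\mathbb E\|e_k\|^2\le(1-\nu\gamma^2)^k\|e_0\|^2+C'\gamma^2\sigma^2/\nu$.

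For the decreasing schedule, put $t=k+k_0$. Since $(t+1)^2(1-2/t)\le t^2$,

$$(t+1)^2\,\mathbb E\|e_{k+1}\|^2\le t^2\,\mathbb E\|e_k\|^2+C\sigma^2.$$

Summing gives $\mathbb E\|e_k\|^2\le k_0^2\|e_0\|^2/t^2+C\sigma^2/t$. Both upper bounds now follow from

$$\|z^k\|^2\le2\|e_k\|^2+C\gamma_k^2\sigma^2,\qquad\|e_0\|^2\le2\|z^0\|^2+C\gamma_0^2\sigma^2.$$

**The lower bound.** Use the three-component game, with $z^0$ uniform on $\{-1,1\}$. By (13) and (15), an epoch has the form

$$z^+=(1-\alpha\gamma^2+\rho^2\gamma^4)z+t_\pi,\qquad t_\pi=\tfrac{\mathrm i}2\gamma^2\ell_\pi+\mathcal O(\gamma^3).$$

The variable $\ell_\pi$ has mean zero and is not identically zero. Thus $\operatorname{Var}(t_\pi)\ge c_1\gamma^4$ for some $c_1>0$ and all small $\gamma$. The variances $v_k=\operatorname{Var}(z^k)$ satisfy $v_0=1$ and

$$v_{k+1}\ge(1-2\alpha\gamma_k^2)v_k+c_1\gamma_k^4\ge v_k-\alpha^2v_k^2/c_1.$$

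For small $\gamma'$ we also have $v_{k+1}\ge v_k/2$. Hence $1/v_{k+1}-1/v_k\le2\alpha^2/c_1$, and $\mathbb E|z^k|^2\ge v_k\ge c/(k+1)$. At least one of the two starting points satisfies the same bound. ∎

### B.2 Proofs for Monotone Case

We treat SEG-RR, with $A=\alpha I$, together with a fixed order $\pi$, with $A=A_\pi$. Assume $\alpha>0$. By Lemma A.4, we may take $Z=\mathcal Z(A)$ to be compact. Define

$$d_k=\operatorname{dist}(z^k,Z),\qquad\Delta_k=\|\Phi(z^k)-g\|_n,\qquad c=n\alpha/3,$$

$$X_k=-n\gamma_k^2\big\langle\Phi(z^k)-g,(A_{\pi^k}-A)g\big\rangle_n,\qquad\zeta_k=X_k-c\gamma_k^2\Delta_k^2.$$

For a fixed order, $X_k=0$. In both cases $\mathbb E_kX_k=0$ and $|X_k|\le n^2\|g\|_n\gamma_k^2\Delta_k$. Hoeffding's lemma gives

$$\mathbb E_ke^{\theta\zeta_k}\le1\qquad\text{whenever}\quad0\le\theta\gamma_k^2\le\kappa:=\frac{2c}{1+n^4\|g\|_n^2}.\tag{18}$$

#### B.2.1 Lemma for Iterates in Monotone Case

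**Lemma B.1.** *For every $r>0$ there are $\epsilon,\tau,\bar\gamma>0$ and $v\in\mathbb R^d$, independent of $z^0$ and of the steps, with the following property. Put*

$$V_k=d_k^2+\frac{\gamma_k}{2\tau}\|z^k-v\|^2.$$

*Whenever $\gamma_k\le\bar\gamma$:*

1. *if $d_k\ge r$, then $V_{k+1}\le V_k+\zeta_k-\epsilon\gamma_k^2$;*
2. *if $d_k<r$, then $V_{k+1}\le V_k+\zeta_k+\epsilon\gamma_k^2$ and $\max\{V_k,V_{k+1}\}\le2r^2$.*

*Proof.* Let $\epsilon=\min\{c,c\,\eta(r)^2/2\}$, which is positive by Lemma A.5. Choose $\delta>0$ with $n\delta\|A\|(1+\|g\|_n)\le\epsilon/2$, and take $(\tau,v,h)$ from Lemma A.6. The constant $C$ below may depend on these choices, but not on $z^k$ or the steps. Write $p=\Phi(z^k)$ and $\gamma=\gamma_k$.

First apply (9) at a point of $Z$ nearest to $z^k$, with component values $g$ and zero shifts. By (10),

$$\begin{aligned}d_{k+1}^2&\le d_k^2-n\gamma^2\langle p-g,A_{\pi^k}p\rangle_n+C\gamma^3(1+\Delta_k^2)\\&=d_k^2-3c\gamma^2\Delta_k^2+X_k-n\gamma^2\langle p-g,Ag\rangle_n+C\gamma^3(1+\Delta_k^2).\end{aligned}\tag{19}$$

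Next apply (9) with $v$, $h$ and $w=\tau Ah$, and multiply by $\gamma/(2\tau)$. Using (10) and $\gamma_{k+1}\le\gamma$,

$$\frac{\gamma_{k+1}}{2\tau}\|z^{k+1}-v\|^2\le\frac\gamma{2\tau}\|z^k-v\|^2+n\gamma^2\langle p-h,Ah\rangle_n+C\gamma^3(1+\Delta_k^2).\tag{20}$$

The inner products in (19) and (20) nearly cancel:

$$\begin{aligned}\langle p-h,Ah\rangle_n-\langle p-g,Ag\rangle_n&=\langle p-g,A(h-g)\rangle_n+\langle g-h,Ag\rangle_n-\alpha\|h-g\|_n^2\\&\le\delta\|A\|(\Delta_k+\|g\|_n)\le\frac\epsilon{2n}(1+\Delta_k^2).\end{aligned}$$

Add (19) and (20), and choose $\bar\gamma$ so that (10) applies and $2C\bar\gamma\le\epsilon/2$. Since $\epsilon\le c$,

$$V_{k+1}\le V_k+X_k-3c\gamma^2\Delta_k^2+\epsilon\gamma^2(1+\Delta_k^2)\le V_k+\zeta_k-\gamma^2(c\Delta_k^2-\epsilon).$$

If $d_k\ge r$, then $c\Delta_k^2\ge2\epsilon$. This proves both recursions.

If $d_k<r$, then $z^k$ lies in a fixed bounded set, and (10) shows that $V_k$ and $V_{k+1}$ are at most $r^2+\mathcal O(\gamma)$. Decreasing $\bar\gamma$ completes the proof. ∎

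#### B.2.2 Proof of Theorem 2.2

**Parts 1 and 3.** Fix $r>0$ and use Lemma B.1. Put $W_k=\exp(V_k/r^2)$ and $s_k=\epsilon\gamma_k^2/r^2$. Suppose that $\gamma_k\le\bar\gamma$, $\gamma_k^2\le\kappa r^2$ and $s_k\le1/2$. These conditions hold eventually in part 1, and for all sufficiently small constant steps in part 3.

Combine the two cases of Lemma B.1 with (18) for $\theta=r^{-2}$. Since $W_k\le e^2$ when $d_k<r$,

$$\mathbb E_kW_{k+1}\le e^{-s_k}W_k+(e^{s_k}-e^{-s_k})e^2\le e^{-s_k}W_k+3e^2(1-e^{-s_k}).$$

As $\sum_ks_k=\infty$, it follows that $\limsup_k\mathbb EW_k\le3e^2$. Jensen's inequality gives

$$\limsup_k\mathbb Ed_k^2\le r^2\log(3e^2)\le4r^2.$$

Since $r$ is arbitrary, parts 1 and 3 follow.

**Part 2.** Let $Y_j=\sup_{K\ge j}\sum_{k=j}^{K-1}\zeta_k\ge0$. The steps are nonincreasing, so (18) holds with $\theta=\kappa/\gamma_j^2$ for every $k\ge j$. Ville's inequality gives

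$$\mathbb P(Y_j>x)\le\exp(-\kappa x/\gamma_j^2)\qquad(x>0).$$

These probabilities are summable when $\gamma_j^2\log j\to0$. By Borel–Cantelli, $Y_j\to0$ almost surely.

Fix a path with $Y_j\to0$, and fix $r>0$. If $d_k\ge r$ for all $k\ge j$, with $j$ large, then

$$0\le V_K\le V_j+Y_j-\epsilon\sum_{k=j}^{K-1}\gamma_k^2\to-\infty,$$

which is impossible. Thus $d_k<r$ infinitely often.

For large $K$, let $j=j(K)<K$ be the last index with $d_j<r$. Then $j(K)\to\infty$, and Lemma B.1 gives

$$d_K^2\le V_K\le V_{j+1}+Y_{j+1}\le2r^2+Y_{j+1}.$$

Hence $\limsup_Kd_K^2\le2r^2$ for every $r>0$.

Finally, if $\mathcal Z_{\min}$ is a point or an affine subspace, the reduced selected set is a point. The last assertion of the theorem follows because $(I-\Pi)z^k$ is constant. ∎

### B.3 Proof of Theorem 2.3

**Part 1.** Take (7) with $n=2$, $\omega=(t,-t)$ for some $t>0$, $\beta=0$ and $z^0=1$. For either order, (13) gives

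$$z^{k+1}=(1-\alpha t^2\gamma_k^2+\rho^2t^4\gamma_k^4)z^k.$$

The factor equals $(1-\rho t^2\gamma_k^2)^2+t^2\gamma_k^2$, so it is positive. There are three ways for (6) to fail.

- If $\rho\le1/2$, every factor is at least one.
- If $\rho>1/2$ and $\inf_k\gamma_k>0$, every factor is at least one once $t$ is large enough.
- If $\sum_k\gamma_k^2<\infty$, the product of the factors has a positive limit.

**Part 2.** There is $c_2>0$ such that $\gamma_K^2\log K\ge c_2$ for infinitely many $K$. Use the three-component game, and put $M=\lfloor\frac14\log K\rfloor$.

For large $K$, the epochs in $[K/2,K]$ contain at least $K/(3M)$ disjoint blocks of $M$ consecutive epochs. A given block uses only the order $(1,2,3)$ with probability $6^{-M}\ge K^{-1/2}$. The probability that no block does so is at most $\exp(-\sqrt K/(3M))$, which is summable in $K$. Almost surely, such a block therefore exists for every large $K$.

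Suppose that $z^k\to0$ on one of these paths. By (15), for large $K$ each epoch of the block decreases $\operatorname{Im}z^k$ by at least $\gamma_k^2/2\ge\gamma_K^2/2$. For infinitely many $K$, the total decrease over the block is at least $M\gamma_K^2/2\ge c_2/10$. This contradicts convergence.

**Part 3.** Let $z=(x,t,y)$, with minimizing variables $(x,t)$. For coefficients $0\le c_j\le2^{-j}$, define

$$\varphi(x,t)=\frac12\sum_{j\ge1}c_j\max\{x-t/j,0\}^2,\qquad f_\pm(x,t,y)=\varphi(x,t)\pm y(x-1).$$

The operators $F_\pm=(\partial_x\varphi\pm y,\ \partial_t\varphi,\ \mp(x-1))$ are monotone and $3$-Lipschitz, and

$$\sigma^2(z)=\|\nabla\varphi(x,t)\|^2+y^2+(x-1)^2.$$

If all the $c_j$ are positive, then

$$\mathcal Z_*=\{x\le\min(0,t)\},\qquad\mathcal Z_{\min}=\{(0,t,0):t\ge0\},\qquad\sigma_{\min}^2=1.$$

We choose the coefficients inductively, starting with $c_1=1/2$. Given $c_1,\dots,c_j$, consider the truncated problem in which all later coefficients are zero. It satisfies $\Phi(1,j,0)=0$. Inequality (11) applies from some epoch onward, and only finitely many histories lead to that epoch. Hence $\sum_k\gamma_k^2\sigma^2(z^k)$ is bounded uniformly over all sequences of orders. Since $\sum_k\gamma_k^2=\infty$, there is $K_j$ such that

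$$\min_{j\le k\le K_j}\sigma^2(z^k)<1/j\quad\text{for every sequence of orders.}\tag{21}$$

This is a finite collection of strict inequalities. Restoring later coefficients changes $F_\pm(z)$ by at most $2\|z\|\sum_{l>j}c_l$. By continuity over finitely many steps, there is $\epsilon_j>0$ such that (21) persists whenever $\sum_{l>j}c_l\le\epsilon_j$. Set

$$c_{j+1}=2^{-j-1}\min\{1,\epsilon_1,\dots,\epsilon_j\}.$$

The resulting problem satisfies (21) for every $j$. Every trajectory from $0$ thus has a subsequence along which $\sigma^2(z^k)\to0$. Along it, $x^k\to1$, whereas $\mathcal Z_*\subset\{x\le0\}$. The subsequence is unbounded, since a limit point would be a solution with zero variance. ∎

## C Further Convergence Guarantees

*Proof of Theorem 2.4.*

**Part 1.** For a fixed order, $\zeta_k\le0$, so $Y_j=0$ for every $j$. The pathwise argument in Appendix B.2.2 applies with $A=A_\pi$, without any logarithmic condition.

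**A common bound for parts 2 and 3.** Let $g$ and $g'$ be the values of $\Phi$ on $\mathcal Z_{\min}$ and $\mathcal Z_\pi$, and put $h=g'-g$. Let $T=\operatorname{span}(\mathcal G-\mathcal G)\subset H_0$. Then $h\in T$, and Lemma A.3 gives $\dim T\le\dim\mathcal Z_*$.

Condition (4) gives $\langle h,A_\pi g'\rangle_n\le0$. With $B=\|\operatorname{proj}_TS_\pi g\|_n/\alpha$, this implies $\|h\|_n^2+\langle h,g\rangle_n\le B\|h\|_n$. Hence

$$\sigma_\pi^2-\sigma_{\min}^2=\|h\|_n^2+2\langle h,g\rangle_n\le2B\|h\|_n-\|h\|_n^2\le\frac{\|\operatorname{proj}_TS_\pi g\|_n^2}{\alpha^2}.\tag{22}$$

**Part 2.** Relabel the components so that $\pi=(1,\dots,n)$. The vectors $(\varsigma^j)_{j=1}^n$, where $\varsigma=e^{\mathrm i\vartheta}\ne1$ ranges over the $n$-th roots of unity, form an orthogonal basis of the zero-sum vectors in $\mathbb C^n$. Summing a geometric series gives

$$\sum_{l<j}\varsigma^l-\sum_{l>j}\varsigma^l=\frac{\varsigma+1}{\varsigma-1}\varsigma^j-\frac{2\varsigma}{\varsigma-1},\qquad\frac{\varsigma+1}{\varsigma-1}=-\mathrm i\cot\frac\vartheta2.$$

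Projection onto the zero-sum vectors removes the constant term. Thus $\operatorname{proj}_{H_0}S_\pi$ has norm $\chi_n$ on $H_0$, and (22) proves the inequality.

For equality, take $\vartheta=360^\circ/n$ and $\omega_j+\mathrm i\beta_j=\varsigma^j$ in (7). For $n\ge3$, we have $\omega^\top\beta=0$ and $\|\omega\|^2=\|\beta\|^2=n/2$. The formula above gives $\ell_\pi=-\chi_n\|\omega\|^2$, so (14) equals $1+\chi_n^2/\alpha^2$.

**Part 3.** Fix any deterministic $h\in H_0$ and put $c_{ij}=\langle h_i,g_j\rangle-\langle h_j,g_i\rangle$. This matrix is skew-symmetric and has zero row sums. Let $s_{ij}=1$ if $j\prec i$ and $s_{ij}=-1$ if $j\succ i$. Then $n\langle h,S_\pi g\rangle_n=\sum_{i<j}s_{ij}c_{ij}$.

Signs on disjoint pairs are uncorrelated, and $\mathbb Es_{ij}s_{il}=1/3$ for distinct $i,j,l$. Using the zero row sums,

$$\mathbb E\Big(\sum_{i<j}s_{ij}c_{ij}\Big)^2=\sum_{i<j}c_{ij}^2+\frac13\sum_i\sum_{j\ne l}c_{ij}c_{il}=\frac13\sum_{i<j}c_{ij}^2.\tag{23}$$

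Also $\sum_{i<j}c_{ij}^2\le2n^2\|h\|_n^2\|g\|_n^2$. Therefore $\mathbb E\langle h,S_\pi g\rangle_n^2\le\frac23\|h\|_n^2\|g\|_n^2$. Sum this over an orthonormal basis of $T$ and apply (22). ∎

## D On Examples

**SEG-SO on the planar games.** Apply (23) with $c_{ij}=\omega_i\beta_j-\omega_j\beta_i$. Lagrange's identity and $\omega^\top\beta=0$ give $\mathbb E\ell_\pi^2=\frac13\|\omega\|^2\|\beta\|^2$. By (14), $\mathbb E\sigma_\pi^2=(1+\frac1{3\alpha^2})\sigma_{\min}^2$.

**S-SEG on the planar games.** Let $E_t$ be the expected squared modulus of the iterate after $t$ steps, and let $\gamma$ be the step used next. Square (13) and average over $j$. Since $\sum_j\beta_j=\omega^\top\beta=0$,

$$E_{t+1}=E_t-\frac{\gamma^2}n\big(\alpha\|\omega\|^2E_t-\|\beta\|^2\big)+\mathcal O\big(\gamma^3(1+E_t)\big).$$

Put $E_\infty=\|\beta\|^2/(\alpha\|\omega\|^2)$. For small steps, there are $c,C>0$ with

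$$|E_{t+1}-E_\infty|\le(1-c\gamma^2)|E_t-E_\infty|+C\gamma^3.$$

Under (6), this gives $E_t\to E_\infty$. The expected variance therefore tends to $(1+1/\alpha)\sigma_{\min}^2$.

**The Wasserstein GAN.** In (3), the components are

$$F_i(\theta,s,w)=(-w,\ -w\xi_i,\ \theta+s\xi_i-x_i).$$

They are affine with skew-symmetric linear parts, hence monotone. With bars denoting sample means, $\mathcal Z_*=\{w=0,\ \theta+s\bar\xi=\bar x\}$. On this set, $\sigma^2=\frac1n\sum_i(x_i-\theta-s\xi_i)^2$. The unique unconstrained minimizer of this expression is

$$\hat s=\frac{\sum_i(\xi_i-\bar\xi)(x_i-\bar x)}{\sum_i(\xi_i-\bar\xi)^2},\qquad\hat\theta=\bar x-\hat s\bar\xi.$$

It satisfies the constraint, so $\mathcal Z_{\min}=\{(\hat\theta,\hat s,0)\}$, and Theorems 2.1 and 2.2 apply.
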